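# JUMPS OF SUPERIORIZED ITERATES FOR COUNTABLE FAMILIES OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the remotest-set method for countably many closed convex sets in $R^d$ with nonempty intersection $F$. Each step inspects a growing window of sets, and summable perturbations, such as superiorization steps, are allowed. We ask how many times the iterates can move by a distance $\epsilon$ during the first $n$ steps. Fix $F$, a small $\epsilon$, and a bound on the initial point and the total perturbation. The worst case over all families and windows is bounded in $n$ if $F$ has codimension at most two, and has exact order $\log n/\log\log n$ otherwise. The upper bound extends to uniformly linearly regular, uniformly strongly quasi-nonexpansive maps in Hilbert space, when a map in the first window has boundedly relatively compact range. For subgradient projections on the most violated of equi-Lipschitz convex constraints, the count is unbounded already in codimension two, and its order depends on the tolerances.

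**Key words:** *common fixed point, jump inequality, remotest set control, subgradient projection, superiorization*

**Mathematics Subject Classification:** *47J25, 65K05, 90C25*

## 1 Introduction

The idea of solving a system of constraints by always correcting the worst violated one goes back to Agmon [1] and to Motzkin and Schoenberg [16]. Superiorization [8] adds summable perturbations, chosen to lower an objective function, and rests on the stability of convergence under summable errors [7]. Zaslavski [18, 19] developed these ideas for countably many constraints. At step $t$ his two algorithms inspect only the constraints indexed by a set $\Omega_t$, which we call the *window*, and the windows grow with $t$. Under a compactness assumption he proved that the perturbed iterates converge to a point of the solution set $F$.

No rate of convergence can be independent of the constraints, since an important constraint may enter the window arbitrarily late. In ergodic theory the usual substitute for a rate is a bound on the number of jumps [2, 13]. We ask the corresponding question here.

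*How many times can the iterates move by a distance $\epsilon$ during the first $n$ steps, if the constraints and the windows are arbitrary?*

Square summability of the steps gives the bound $O(\sqrt n)$. Projections taken in an arbitrary order attain it in the plane. For the algorithms of [19] in $R^d$, the table gives the exact order in $n$ of the worst case (Corollary 8.2). The set $F$, a small $\epsilon$, and a bound on the initial point and the total perturbation are fixed. In the last two columns the constraint functions are convex with a fixed Lipschitz constant, and $\gamma_t$ is the tolerance below which a violation is ignored.

| Codimension of $F$ | Projection on the remotest set | Most violated constraint, $\gamma_t=(t+1)^{-2}$ | Most violated constraint, $\gamma_t=2^{-t}$ |
|---|---|---|---|
| $0$ or $1$ | $1$ | $1$ | $1$ |
| $2$ | $1$ | $\log n/\log\log n$ | $\sqrt n$ |
| $\ge3$ | $\log n/\log\log n$ | $\log n/\log\log n$ | $\sqrt n$ |

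The unbounded entries are caused by the growth of the windows. With a fixed window the count is bounded. We do not optimize the dependence on $\epsilon$.

The closest earlier results concern length. Self-contracted sequences in $R^d$ have length at most a dimensional constant times their diameter [9, 15]. Böhm and Daniilidis [5] showed that averaged projections, and the even and odd iterates of alternating projections, are self-contracted. Products of projections on finitely many subspaces or polyhedral cones of $R^d$ have finite length [4, 10], but for two general convex sets in the plane the length can be infinite [4]. For Fejér monotone sequences under compactness there are rates of metastability [14], with stochastic versions in [17]. In general such rates do not bound the number of jumps [2]. None of these results settles the question above, and we know of no earlier jump estimate for growing windows.

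Three ingredients of our proofs have earlier sources. Comparing an orbit with a later iterate of small residual is the idea of Jones [12], used for convex sets by Borodin and Kopecká [6]. The estimate (7.2) is Moreau's classical argument for Fejér monotone sequences; see [3] for convergence in codimension one. Rotating a point by alternating between a hyperplane and slightly tilted sets is the device of Hundal [11] and of Borodin's example described in [6, Example 2]. Those examples use infinitely many dimensions. Growing windows allow the tilts to increase, so that the same three dimensions can be used repeatedly.

## 2 Preliminaries

Let $X$ be a real Hilbert space. We write $B(x,r)$ for a closed ball, $\rho(x,D)$ for the distance from $x$ to a set $D$, and $P_C$ for the projection on a closed convex set $C$.

Given a sequence $\{x_t\}_{t=0}^\infty\subset X$, let $J(\epsilon,n)$ be the largest $N$ for which there are integers
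$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\le n$$
with $\|x_{t_i}-x_{s_i}\|\ge\epsilon$ for all $i$. The pairs $(s_i,t_i)$ are called *jumps*. Set
$$\Phi(h)=\frac{\log(h+16)}{\log\log(h+16)},\quad h\ge0 .$$
This function is increasing, and $\sqrt{\log(h+16)}\le\Phi(h)\le\log(h+16)$.

For maps $T_i:X\to X$, $i=1,2,\dots$, with nonempty fixed point sets we use two assumptions.

**(A1)** There is $\bar c\in(0,1]$ such that for all $i$, all $x\in X$ and all $z\in\mathrm{Fix}(T_i)$,
$$\|T_i(x)-z\|^2+\bar c\|x-T_i(x)\|^2\le\|x-z\|^2 .$$

**(R)** There is $\kappa\ge1$ such that $\rho(x,\mathrm{Fix}(T_i))\le\kappa\|x-T_i(x)\|$ for all $i$ and all $x\in X$.

Assumption (A1) is taken from [19]. Assumption (R) concerns each map separately and says nothing about how the fixed point sets intersect. Projections satisfy both with $\bar c=\kappa=1$. Relaxed projections satisfy both if their parameters lie in a compact subset of $(0,2)$.

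## 3 The Common Fixed Point Problem

Let $\Omega_0\subset\Omega_1\subset\cdots$ be nonempty sets of positive integers, and let $\Delta_t\ge0$. Both algorithms have the following form.

**Initialization:** choose $x_0\in X$.

**Iterative step:** compute $x_t^+$ from $x_t$, and choose any $x_{t+1}\in B(x_t^+,\Delta_t)$.

**Algorithm I.** The maps $T_i$ satisfy (A1) and (R), and $F=\cap_i\mathrm{Fix}(T_i)$. Choose $j(t)\in\Omega_t$ maximizing $\|x_t-T_i(x_t)\|$ over $i\in\Omega_t$, and set $x_t^+=T_{j(t)}(x_t)$.

**Algorithm II.** Here $X=R^d$, the functions $f_i:X\to R$ are convex, $F=\cap_i\{f_i\le0\}$, and $\{\gamma_t\}\subset(0,1]$ is nonincreasing. Choose $j(t)\in\Omega_t$ maximizing $f_i(x_t)$ over $i\in\Omega_t$. If $f_{j(t)}(x_t)\le\gamma_t$, set $x_t^+=x_t$. Otherwise choose $l_t\in\partial f_{j(t)}(x_t)$ and set
$$x_t^+=x_t-f_{j(t)}(x_t)\|l_t\|^{-2}l_t .$$

A sequence generated in this way is an *orbit*. It is *exact* if all $\Delta_t=0$. Infinite windows are allowed, provided the maxima are attained along the orbit. We assume that $F\neq\emptyset$ and place the origin so that
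$$0\in F,\qquad \|x_0\|+\sum_{t=0}^\infty\Delta_t\le M. \tag{3.1}$$
In Algorithm II we also assume that every $f_i$ is $L$-Lipschitz on $B(0,M)$. Note that $l_t\ne0$, since $f_{j(t)}(0)\le0<f_{j(t)}(x_t)$.

Convergence theorems for these orbits are Theorems 3.2 and 7.3 of [19]. For Algorithm I they use the following compactness assumption, which is automatic in $R^d$.

**(C)** For some $i_0\in\Omega_0$ the set $Y=cl(T_{i_0}(X))\cap B(0,M)$ is compact.

The superiorized sequences $\{z_t\}$ of [19] are obtained by making an exact step from $x_t=z_t-\alpha_tu_t$. Here $u_t$ is a subgradient of the objective, $\|u_t\|\le L_0$ and $\sum\alpha_t<\infty$. (For Algorithm II we take $l_t$ at the perturbed point, as in [19, (7.34)].) Then $\{x_t\}$ is an orbit with $\Delta_t=L_0\alpha_{t+1}$.

The inequality $\|z_t-x_t\|>\epsilon/4$ holds for at most $4L_0\epsilon^{-1}\sum\alpha_t$ indices, and each index is an endpoint of at most two jumps. Hence $\{z_t\}$ has at most
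$$J(\epsilon/2,n)+8L_0\epsilon^{-1}\sum_{t=0}^\infty\alpha_t$$
jumps of size $\epsilon$ up to time $n$. All the upper bounds below therefore apply to superiorized sequences.

## 4 The First Main Result

**Theorem 4.1.** *Assume (3.1) and let $0<\epsilon\le M$.*

(i) *Assume (C), and let $Y$ be covered by $m$ balls of radius $\epsilon/100$. There is $c$, depending only on $M,\epsilon,\bar c,\kappa,m$, such that every orbit of Algorithm I satisfies*
$$J(\epsilon,n)\le c\,\Phi(n),\quad n\ge1 .$$

(ii) *There is $c$, depending only on $M,\epsilon,L,d$, such that every orbit of Algorithm II satisfies*
$$J(\epsilon,n)\le c\min\{\sqrt n,\ \Phi(1/\gamma_n)\},\quad n\ge1 .$$

(iii) *In both cases, if $\Omega_{t+1}\ne\Omega_t$ for at most $\nu$ indices $t<n$, then $J(\epsilon,n)\le c(\nu+1)$.*

## 5 An Auxiliary Lemma

After scaling, we assume in Sections 5 and 6, and in the proof in Section 7, that $M=1$. Put $r_t=\|x_t-x_t^+\|$. For Algorithm I define
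$$g_t(w)=\sup_{i\in\Omega_t}\rho(w,\mathrm{Fix}(T_i)),\qquad\lambda_t=r_t .$$
For Algorithm II put $\bar c=\kappa=1$ and define
$$g_t(w)=\sup_{i\in\Omega_t}\max\{f_i(w),0\},\qquad\lambda_t=f_{j(t)}(x_t)\|l_t\|^{-2},$$
with $\lambda_t=0$ when $f_{j(t)}(x_t)\le\gamma_t$. In both cases $g_t$ is finite on $B(0,1)$, vanishes on $F$, and satisfies $g_t\le g_{t+1}$. Set
$$\mu_t=g_t(x_t),\qquad e_t=\frac{\kappa}{\bar c}\big(\|x_t\|^2-\|x_t^+\|^2\big)+4\Delta_t,\qquad E=\frac{6\kappa}{\bar c}.$$
We write $\lambda(s,t)=\sum_{k=s}^{t-1}\lambda_k$ and $e(s,t)=\sum_{k=s}^{t-1}e_k$. The number $e(s,t)$ is the *cost* of the interval $[s,t]$.

**Lemma 5.1.** *For all integers $0\le s\le t$ and all $w\in B(0,1)$,*
$$\|x_t^+\|\le\|x_t\|\le1,\qquad\sum_{k=0}^\infty e_k\le E, \tag{5.1}$$
$$\kappa r_t^2\le e_t,\qquad\lambda_t\mu_t\le e_t,\qquad\|x_{t+1}-x_t\|^2\le2e_t, \tag{5.2}$$
$$\|x_t^+-w\|^2\le\|x_t-w\|^2+2\lambda_tg_t(w), \tag{5.3}$$
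$$\|x_t-w\|^2\le\|x_s-w\|^2+2\lambda(s,t)g_t(w)+e(s,t). \tag{5.4}$$

*Proof.* Consider Algorithm I. For $z\in\mathrm{Fix}(T_{j(t)})$, assumption (A1) gives
$$\|x_t^+-w\|^2-\|x_t-w\|^2=\|x_t^+-z\|^2-\|x_t-z\|^2+2\langle x_t-x_t^+,w-z\rangle\le2r_t\|w-z\| .$$
Taking the infimum over $z$ proves (5.3). By (R) and the choice of $j(t)$ we have $\mu_t\le\kappa r_t$. Together with (A1) at $z=0$, this gives
$$\bar c\,r_t^2\le\|x_t\|^2-\|x_t^+\|^2,\qquad\lambda_t\mu_t\le\kappa r_t^2. \tag{5.5}$$

Consider Algorithm II. If $\lambda_t=0$, then (5.3) and (5.5) are trivial. Otherwise $\mu_t=f_{j(t)}(x_t)$ and $\lambda_t\mu_t=r_t^2$. The subgradient inequality gives
$$\|x_t^+-w\|^2\le\|x_t-w\|^2-r_t^2+2\lambda_tf_{j(t)}(w).$$
This implies (5.3) and, for $w=0$, (5.5).

In both cases $\|x_{t+1}\|\le\|x_t^+\|+\Delta_t\le\|x_t\|+\Delta_t$. By (3.1) it follows that $\|x_t\|\le1$ and $\sum_t(\|x_t\|-\|x_t^+\|)\le1$. Hence $\sum_t(\|x_t\|^2-\|x_t^+\|^2)\le2$, and (5.1) holds. The inequalities (5.2) follow from (5.5) and from $\|x_{t+1}-x_t\|^2\le2r_t^2+2\Delta_t^2$. Finally,
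$$\big|\,\|x_{k+1}-w\|^2-\|x_k^+-w\|^2\big|\le4\Delta_k. \tag{5.6}$$
Adding (5.3) and (5.6) for $k=s,\dots,t-1$ and using $g_k\le g_t$, we obtain (5.4). □

## 6 Proof of Theorem 4.1

We show that an orbit which leaves a region at small cost can return there only with a much larger residual $\mu_t$.

Write $J=J(\epsilon,n)$. By (5.1), (5.2) and the Cauchy–Schwarz inequality,
$$\epsilon J\le\sum_{t<n}\|x_{t+1}-x_t\|\le\sqrt{2nE}. \tag{6.1}$$

Put $\delta=\epsilon/100$. For Algorithm II let $Y=B(0,1)$. In both cases cover $Y$ by $m$ balls of radius $\delta$, and call the concentric balls of radius $3\delta$ *cells*. Let $K=\lfloor J/(2m+1)\rfloor$. We may assume that
$$K\ge\max\{4E\delta^{-2},\ (24E\epsilon^{-2})^2,\ 8m\}, \tag{6.2}$$
since otherwise $J$ is bounded by an admissible constant. Put $\sigma=2E/K$, so that $\sigma\le\delta^2/2$.

Form $K$ groups of $2m+1$ consecutive jumps. The time interval from the start of the first jump of a group to the end of its last jump is a *block*. Two blocks share at most an endpoint. By (5.1), at least $K/2$ blocks have cost at most $\sigma$. We call these blocks *cheap*.

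If $[a,b]$ is a cheap block, then every $x_t$ with $a\le t\le b$ lies in a cell. This is clear for Algorithm II. For Algorithm I and $t<b$, we have $T_{i_0}(x_t)\in Y$ and $\|x_t-T_{i_0}(x_t)\|\le r_t\le\delta$. Moreover $\|x_b-x_{b-1}\|\le\delta$ by (5.2).

**Step 1.** *Every cheap block contains integers $u<v$ such that*
$$\|x_v-x_u\|\ge\epsilon/2,\qquad\lambda(u,v)\mu_u\le\sigma. \tag{6.3}$$

Let $(s_i,t_i)$, $i=1,\dots,2m+1$, be the jumps of the block $[a,b]$. Let $u_i$ minimize $\mu_k$ over $a\le k\le t_i$. By (5.2),
$$\lambda(a,t_i)\mu_{u_i}\le\sum_{k=a}^{t_i-1}\lambda_k\mu_k\le\sigma. \tag{6.4}$$
If $u_i\le s_i$ for some $i$, then (6.3) holds with $u=u_i$ and one of $v=s_i$, $v=t_i$.

Suppose instead that $s_i<u_i\le t_i$ for all $i$. Two of the $m+1$ points $x_{u_i}$ with odd $i$ lie in the same cell, say those with indices $i$ and $l\ge i+2$. Let $u_i\le k\le u_l$. Then $g_k(x_{u_l})\le\mu_{u_l}$, so (5.4) and (6.4) give
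$$\|x_k-x_{u_l}\|^2\le(6\delta)^2+3\sigma<\epsilon^2/4 .$$
Both $s_{i+1}$ and $t_{i+1}$ belong to $[u_i,u_l]$. Hence $\|x_{t_{i+1}}-x_{s_{i+1}}\|<\epsilon$, a contradiction.

**Step 2.** *Proof of* (iii). If $\Omega_u=\Omega_v$ in (6.3), then $g_v(x_u)=\mu_u$. Inequality (5.4) with $w=x_u$ then gives $\epsilon^2/4\le3\sigma$, which is false. So the window changes within every cheap block, and $K\le2\nu$. This proves (iii).

**Step 3.** *Proof of* (i) *and* (ii). Choose a pair satisfying (6.3) in each cheap block. For some $q\ge K/(2m)$ of these pairs, the points $x_u$ lie in one cell. List these pairs in the order of time as $(u_1,v_1),\dots,(u_q,v_q)$.

Let $i<q$. Since $v_i\le u_{i+1}$, we have $g_{v_i}(x_{u_{i+1}})\le\mu_{u_{i+1}}$. Apply (5.4) with $s=u_i$, $t=v_i$ and $w=x_{u_{i+1}}$:
$$(50\delta-6\delta)^2\le(6\delta)^2+2\lambda(u_i,v_i)\mu_{u_{i+1}}+\sigma .$$
It follows that
$$\lambda(u_i,v_i)\mu_{u_{i+1}}\ge\epsilon^2/12. \tag{6.5}$$
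By (6.2), (6.3) and (6.5),
$$\mu_{u_{i+1}}\ge\frac{\epsilon^2}{12\sigma}\,\mu_{u_i}=\frac{\epsilon^2K}{24E}\,\mu_{u_i}\ge\sqrt K\,\mu_{u_i}.$$
Put $H=\lambda(0,n)\max_{t\le n}\mu_t$. We use (6.5) for $i=1$ and the last inequality for $i=2,\dots,q-1$. This gives $H\ge(\epsilon^2/12)K^{(q-2)/2}$. By (6.2) we have $q-2\ge K/(4m)$, and so
$$K\log K\le8m\log(12H/\epsilon^2). \tag{6.6}$$

For Algorithm I we have $\mu_t\le1$ and $\lambda(0,n)\le\sqrt{nE}$. Thus $H\le\sqrt{nE}$, and we put $h=n$. For Algorithm II we have $\mu_t\le L$ and $\lambda_t\gamma_t\le\lambda_t\mu_t\le e_t$. Thus $H\le LE/\gamma_n$, and we put $h=1/\gamma_n$.

In both cases (6.6) gives $K\log K\le c_1\log(h+16)$ with an admissible constant $c_1$. If $K\le\sqrt{\log(h+16)}$, then $K\le\Phi(h)$. Otherwise $\log K\ge\frac12\log\log(h+16)$, and $K\le2c_1\Phi(h)$. Together with (6.1), this proves Theorem 4.1. □

## 7 The Second Main Result

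For solution sets of small codimension the bound does not depend on $n$, and (C) is not needed.

**Theorem 7.1.** *Assume (3.1) and let $\epsilon,\tau\in(0,M]$. Suppose that $V\cap B(0,\tau)\subset F$ for a closed subspace $V$. Let the codimension of $V$ be at most two for Algorithm I, and at most one for Algorithm II. Then every orbit satisfies $J(\epsilon,n)\le c$ for all $n$, where $c$ depends only on $M,\epsilon,\tau$ and, for Algorithm I, on $\bar c,\kappa$.*

*Proof.* Let $M=1$, $\Pi=I-P_V$ and $y_k=(x_k+x_k^+)/2$. If $r_k>0$, put $a_k=(x_k-x_k^+)/r_k$. Then for every $w\in X$,
$$\|x_k-w\|^2-\|x_k^+-w\|^2=2r_k\langle a_k,y_k-w\rangle. \tag{7.1}$$
By (5.3) this is nonnegative for $w\in V\cap B(0,\tau)$. Hence
$$\tau\|P_Va_k\|\le\langle a_k,y_k\rangle. \tag{7.2}$$
Combining (7.2) with (7.1) for $w=0$, we obtain for all $k$
$$\|P_V(x_{k+1}-x_k)\|\le e_k/\tau,\qquad\|P_V(y_k-x_k)\|\le e_k/\tau. \tag{7.3}$$
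By (5.6) and the parallelogram law,
$$\big|\|x_{k+1}\|^2-\|x_k\|^2\big|\le e_k,\qquad\big|\|y_k\|^2-\|x_k\|^2\big|\le e_k. \tag{7.4}$$

Put $\beta=\tau\epsilon/100$ and $\sigma=\beta^2/(100\kappa)$. In this proof a jump is *cheap* if its cost is at most $\sigma$. In any chain of jumps at most $E/\sigma$ are not cheap, so it suffices to count the cheap ones.

Let $(s,t)$ be a cheap jump and put $p=x_s$. Let $y$ be any of the points $x_s,\dots,x_t,y_s,\dots,y_{t-1}$. By (7.3) and (7.4),
$$\|P_V(y-p)\|\le10^{-6}\epsilon^2,\qquad\big|\|\Pi y\|^2-\|\Pi p\|^2\big|\le3\cdot10^{-6}\epsilon^2. \tag{7.5}$$
In particular, $\big|\|\Pi y\|-\|\Pi p\|\big|\le0.002\epsilon$. Thus $\epsilon\le\|x_t-p\|\le2\|\Pi p\|+0.003\epsilon$, and so $\|\Pi y\|\ge0.49\epsilon$.

Let $t'$ be the first index after $s$ with $\|x_{t'}-p\|\ge0.3\epsilon$. Let $s'$ be the last index before $t'$ with $\|x_{s'}-p\|\le0.2\epsilon$. Fix $k$ with $s'\le k<t'$, and put
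$$\xi=\Pi y_k,\qquad\zeta=\Pi(y_k-p).$$
By (5.2), $\|x_{k+1}-x_k\|\le\beta/7$ and $\|y_k-x_k\|\le\beta/20$. Therefore $0.19\epsilon\le\|\zeta\|\le0.31\epsilon$. Since
$$2\langle\xi,\zeta\rangle=\|\zeta\|^2+\|\xi\|^2-\|\Pi p\|^2,$$
the second estimate in (7.5) gives $2|\langle\xi,\zeta\rangle|\le\|\xi\|\|\zeta\|$. Thus

$(*)$ the vectors $\xi$ and $\zeta$ span two lines of $V^\perp$ which make an angle of at least $\pi/3$.

If $\dim V^\perp\le1$, this is impossible. Then there are no cheap jumps, and the proof is complete.

It remains to consider Algorithm I with $\dim V^\perp=2$. We claim that
$$g_t(p)\ge\beta. \tag{7.6}$$
Assume the contrary. We first show that if $s'\le k<t'$ and $r_k>0$, then
$$\langle a_k,y_k\rangle+\langle a_k,y_k-p\rangle\ge0. \tag{7.7}$$
The first term is nonnegative by (7.2). The second exceeds $-\beta$ by (5.3) and (7.1). If (7.7) fails, then both terms have absolute value less than $\beta$. In that case (7.2) gives $\|P_Va_k\|\le0.01\epsilon$, and so
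$$\|\Pi a_k\|\ge0.99,\qquad|\langle\Pi a_k,\xi\rangle|\le0.02\epsilon,\qquad|\langle\Pi a_k,\zeta\rangle|\le0.03\epsilon .$$
However, $V^\perp$ is a plane. By $(*)$, the line in it orthogonal to $\Pi a_k$ makes an angle of at least $\pi/6$ with one of the two lines. So one of these inner products has absolute value at least $0.99\cdot0.19\epsilon/2>0.09\epsilon$. This contradiction proves (7.7).

By (7.1), (7.7) and (5.6),
$$\|x_{k+1}-p\|^2-\|x_k-p\|^2\le\|x_k\|^2-\|x_k^+\|^2+4\Delta_k\le e_k .$$
This also holds when $r_k=0$. Summing over $s'\le k<t'$ gives $0.05\epsilon^2\le\sigma$, which is false. Thus (7.6) holds.

Suppose that another cheap jump starts at a time $s''\ge t$. Then
$$g_{s''}(x_{s''})\le\kappa r_{s''}\le\sqrt{\kappa\sigma}=\beta/10,\qquad g_{s''}(p)\ge\beta .$$
Since $g_{s''}$ is 1-Lipschitz, the starting points of the cheap jumps in a chain are $0.9\beta$-separated.

By (7.3), the points $P_Vx_k$ lie on a polygonal path of length at most $E/\tau$. The points $\Pi x_k$ lie in a planar unit disc. Hence the orbit is covered by sets of diameter $\beta/2$ whose number depends only on $E/\tau$ and $\beta$. This bounds the number of cheap jumps and proves Theorem 7.1. □

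## 8 The Third Main Result

We now show that the orders in Theorem 4.1 and the codimensions in Theorem 7.1 cannot be improved. The dimension of a convex set is that of its affine hull.

**Theorem 8.1.** *Let $F\subset R^d$ be closed and convex with $0\in F$. Let $Q\ge1$ be an integer and let $\Omega_t=\{1,\dots,t+2\}$.*

(i) *Suppose that $\dim F\le d-3$ and $n\ge(20Q)^{2Q}$. Then there are closed convex sets $C_i$ with intersection $F$, and an exact orbit of Algorithm I with $T_i=P_{C_i}$, such that $\|x_0\|=1$ and $J(1/2,n)\ge Q$.*

(ii) *Suppose that $\dim F\le d-2$, $n\ge20Q^2$ and $\gamma_{\lfloor n/2\rfloor}\le(20Q)^{-Q}$. Then there are convex 1-Lipschitz functions $f_i$ with solution set $F$, and an exact orbit of Algorithm II, such that $\|x_0\|=1$ and $J(1/2,n)\ge Q$.*

*In both cases the inequality persists under sufficiently small perturbations. In particular, it holds for superiorization with any continuous convex objective and sufficiently small step sizes.*

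*Proof.* Put $R=20Q$ and $\eta=\pi/R$. Then
$$\sin\eta>2/R,\qquad(\cos2\eta)^{10Q^2}\ge1-20Q^2\eta^2>1/2. \tag{8.1}$$
For $k=1,\dots,10Q^2$ define
$$v_k=(\sin k\eta,-\cos k\eta),\qquad\theta_k=R^{\lceil k/(10Q)\rceil-Q}\le1 .$$
Thus the weight $\theta_k$ is multiplied by $R$ after each quarter turn of $v_k$.

If $u\in R^2$ has polar angle $\phi$, then $\langle u,v_k\rangle=\|u\|\sin(k\eta-\phi)$. Let $u\ne0$, $(k-2)\eta<\phi<k\eta$ and $1\le j<k$. Then
$$\langle u,v_j\rangle<\langle u,v_k\rangle\quad\text{if }\theta_j=\theta_k, \tag{8.2}$$
$$\theta_j<\tfrac12\theta_k\sin\eta\quad\text{if }\theta_j\ne\theta_k. \tag{8.3}$$
Indeed, in the first case $-\pi/2<j\eta-\phi<k\eta-\phi<\pi/2$. The second case follows from (8.1).

*Proof of* (i). We first work in $R^2\times R$, with the sets
$$D_0=R^2\times\{0\},\qquad D_k=\{(u,z):\ \theta_k\langle u,v_k\rangle+z\le0\},$$
and the initial point $((1,0),0)$. The orbit runs through stages $k=1,\dots,10Q^2$. During stage $k$ the window contains $D_0,\dots,D_k$. The stage starts at a point $(u,0)$ whose polar angle satisfies
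$$(k-2)\eta<\phi\le(k-1)\eta. \tag{8.4}$$
It ends at the first later iterate in $D_0$ with $\phi>(k-1)\eta$.

Suppose that the current iterate is $(u,0)$ and that (8.4) holds. Write $\theta=\theta_k$ and $b=\langle u,v_k\rangle$, so that $b\ge\|u\|\sin\eta$. The distance to $D_k$ is $\theta b/\sqrt{1+\theta^2}$. Earlier half-spaces of the same weight are strictly closer, by (8.2). Those of smaller weight are at distance at most $\theta_j\|u\|<\theta b/2$, by (8.3). So $D_k$ is the unique remotest set, and the next iterate is $(u',z')$, where
$$u'=u-\frac{\theta^2b}{1+\theta^2}\,v_k,\qquad z'=-\frac{\theta b}{1+\theta^2}.$$
The component of $u$ orthogonal to $v_k$ is unchanged, and its component along $v_k$ is divided by $1+\theta^2$. Hence $\|u'\|\le\|u\|$, and the new angle satisfies
$$\phi<\phi'<k\eta,\qquad\tan(k\eta-\phi')=\frac{\tan(k\eta-\phi)}{1+\theta^2}. \tag{8.5}$$

The point $(u',z')$ belongs to $D_j$ for all $1\le j\le k$. For $j<k$ with $\theta_j=\theta$, this follows from (8.2) applied to $u'$. For $\theta_j<\theta$, it follows from $\theta_j\|u'\|<\theta b/2\le|z'|$. So $D_0$ is now the unique remotest set, and the next iterate is $(u',0)$.

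Since $\tan2\eta\le3\tan\eta$, relation (8.5) shows that stage $k$ ends after at most $3\theta_k^{-2}$ such pairs of steps. At its end $(k-1)\eta<\phi<k\eta$, so (8.4) holds for stage $k+1$. The total number of steps is at most
$$10Q^2\cdot6R^{2Q-2}\le R^{2Q}\le n .$$

Each stage multiplies $\|u\|$ by a factor of at least $\cos2\eta$. By (8.1), $\|u\|>1/2$ throughout. After stage $10Qq$, where $q=1,\dots,Q$, the polar angle lies in $(q\pi/2-\eta,\,q\pi/2)$. Starting from the initial point, consecutive ones among these iterates are therefore at distance greater than $1/2$. This gives $Q$ jumps.

Now identify $R^2\times R$ with a subspace $W\subset R^d$ orthogonal to $F$, and replace each $D_k$ by $D_k+W^\perp\supset F$. Give these sets indices so that $D_0$ and $D_1$ are in the first window and $D_k$ enters at the start of stage $k$. Put $C_{n+3}=F$, and let all remaining sets be $R^d$. The intersection of the family is $F$, and the orbit during the stages is unchanged. This proves (i).

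*Proof of* (ii). Identify $R^2$ with a plane $W$ orthogonal to $F$, and put $n_0=\lfloor n/2\rfloor$. For $1\le k\le10Q^2$ define
$$f_{n_0+k+1}(x)=\theta_k\langle P_Wx,v_k\rangle .$$
This function enters the window at time $n_0+k-1$. Put $f_{n+3}=\rho(\cdot,F)$, and let all remaining functions be zero. Start at $(1,0)\in W$. The orbit does not move before time $n_0$.

Suppose that at time $n_0+k-1$ the iterate $u\in W$ has polar angle $(k-1)\eta$ and norm $\cos^{k-1}\eta>1/2$. By (8.2) and (8.3), the new function is the unique maximizer. By (8.1), its value satisfies
$$\theta_k\|u\|\sin\eta>R^{-Q}\ge\gamma_{n_0+k-1}.$$
The step therefore projects $u$ on the line of angle $k\eta$. By induction the orbit makes $Q$ quarter turns by time $n_0+10Q^2\le n$, which gives $Q$ jumps of size greater than $1/2$. This proves (ii).

In both constructions only finitely many steps matter. In each step that moves the iterate, the maximizer is unique. The comparisons with $\gamma_t$ and with $1/2$ are strict. The last assertion follows by continuity. □

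**Corollary 8.2.** *Let $F\subset R^d$ be a closed convex set with the origin in its relative interior. Fix $M\ge1$, $L\ge1$ and $0<\epsilon\le1/2$. Take the supremum of $J(\epsilon,n)$ over all countable families with solution set $F$, all growing windows, and all orbits satisfying (3.1). As $n\to\infty$, this supremum behaves as follows.*

(i) *For Algorithm I with projections, it is bounded if $\dim F\ge d-2$. Otherwise it lies between two positive multiples of $\log n/\log\log n$.*

(ii) *For Algorithm II, it is bounded if $\dim F\ge d-1$. Otherwise it lies between two positive multiples of $\log n/\log\log n$ when $\gamma_t=(t+1)^{-2}$, and between two positive multiples of $\sqrt n$ when $\gamma_t=2^{-t}$.*

*Proof.* The upper bounds follow from Theorem 4.1, and from Theorem 7.1 with $V$ the linear span of $F$.

If $1\le Q\le\Phi(h)/20$, then $Q\log(20Q)\le\frac1{20}\log(h+16)$. Hence $(20Q)^{2Q}\le h$ when $h$ is large. The lower bounds now follow from Theorem 8.1, with
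$$Q=\Big\lfloor\tfrac1{20}\Phi(n)\Big\rfloor\quad\text{and}\quad Q=\Big\lfloor\tfrac1{20}\min\big\{\sqrt n,\ \Phi(1/\gamma_{\lfloor n/2\rfloor})\big\}\Big\rfloor,$$
respectively. □

**Remark 8.3.** The constant in Theorem 4.1(i) must depend on both $\kappa$ and $m$. With $\eta=\pi/(20Q)$, each of the following examples makes $Q$ jumps of size $1/2$ in $10Q^2$ steps.

(a) In the plane, take the single map given by $\cos\eta$ times the rotation by $\eta$. It satisfies (A1) with $\bar c=1$, but (R) only with $\kappa\ge1/\sin\eta$.

(b) In $R^{Q+1}$, start at the first basis vector. Introduce one at a time the half-spaces
$$\{x:\ x^{(q)}\sin k\eta\le x^{(q+1)}\cos k\eta\},\qquad q=1,\dots,Q,\quad k=1,\dots,10Q,$$
in lexicographic order of $(q,k)$, and use projections. At each step only the newest half-space is violated, and the orbit makes one quarter turn in each successive coordinate plane.
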